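\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Coefficient adapted subdomains and sharp worst-case bounds for nonoverlapping Schwarz methods for a $P_1$ discontinuous Galerkin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how well the two-level nonoverlapping additive Schwarz method can precondition the weighted interior penalty discretization of a scalar elliptic problem when the subdomains, as well as the coarse space, may depend on the coefficient. The coefficient is any positive elementwise constant function. Subdomains are sets of at most $(H/h)^d$ elements, of any shape, and the coarse space has on average $M$ functions per subdomain, with $M$ at least a fixed constant. In two dimensions, a condition number $O(1+(H/(Mh))^2)$ can always be reached, with a multiscale coarse space that needs only local solves and no eigenvalue problems. In three dimensions, $O(1+(H/h)^3/M)$ can always be reached, with a globally computed coarse space. On uniform meshes with sufficiently many subdomains, both bounds are sharp in the worst case, over all subdomains and all coarse spaces. In three dimensions this holds up to a threshold of order $(H/h)^2$ for $M$, beyond which a bounded condition number is possible.
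\end{abstract}

\section{Introduction}
We consider the weighted symmetric interior penalty Galerkin (SIPG) discretization of a scalar elliptic problem whose coefficient may take any positive value on each element, preconditioned by the two-level additive Schwarz method with nonoverlapping subdomains. For a constant coefficient and regular subdomains, a few coarse functions per subdomain give a condition number $O(H/h)$, cf.\ \cite{FK}. For heterogeneous coefficients in the plane, Eikeland, Marcinkowski and Rahman \cite{EMR} cover each interface by a thin patch. They start from a multiscale space determined by the values at the ends of the patches, add the $M$ lowest eigenfunctions of each patch, and bound the condition number by a multiple of $1+1/\lambda_{M+1}$. As with other spectral coarse spaces, cf.\ e.g.\ \cite{GE,GenEO,GLR,YDS,FLS}, the price is known only afterwards. Each highly conducting inclusion that crosses an interface can produce a small eigenvalue, so $M$ may have to be comparable to the number of elements along the interface.

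These eigenvalues depend on where the patches lie, and in a discontinuous Galerkin method any set of elements can serve as a subdomain. Can the patches always be laid out so that there is nothing to enrich? More generally, if the sizes of the local and coarse problems are prescribed, what condition number can be guaranteed for \emph{all} coefficients by a good choice of subdomains?

We answer both questions. Let the mesh have $n$ elements, let each subdomain have at most $r$ of them, and let the coarse space have dimension at most $m$. We write $H/h:=r^{1/d}$ and $M:=mr/n$. On the uniform mesh of the unit square or cube, with $r\le cn$, the best condition number that can be guaranteed is, up to constant factors,
\begin{equation}\label{eq:table}
\begin{array}{lll}
\infty & \text{if } d=2,3, & M\le c,\\[2pt]
1+(H/h)^2/M^2 & \text{if } d=2, & M\ge C,\\[2pt]
(H/h)^3/M & \text{if } d=3, & C\le M\le c\,(H/h)^2,\\[2pt]
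1 & \text{if } d=3, & M\ge C\,(H/h)^2,
\end{array}
\end{equation}
where $c$ is a small and $C$ a large constant. The upper bounds in the second and third lines hold on all shape regular meshes. Thus a bounded number of coarse functions per subdomain always removes the dependence on the contrast, and the worst-case price is that $H/h$ becomes $(H/h)^d$. In the plane the optimal order is reached by a multiscale space built as in \cite{EMR}, with no spectral component. In three dimensions the optimal value falls abruptly from $H/h$ to $1$ as $M$ passes $(H/h)^2$.

Partitioning according to matrix entries has been studied before. The method of \cite{VSS} heuristically minimizes a bound for the block Jacobi condition number. Aggregation with quality control \cite{NN} guarantees a convergence rate, but not the size of the coarse space. For weighted planar graphs, \cite{KM} obtains a bounded condition number with a constant coarsening factor. The strongest general tools we know of are ultrasparsifiers \cite{ST,KMST}. Cutting one at a vertex separator leads to the upper bounds in the second and third lines of \eqref{eq:table} with an extra factor polylogarithmic in $n$, which grows with the number of subdomains. Our bounds have no such factor. We are not aware of earlier matching lower bounds over all partitions and all coarse spaces.

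Several ideas are borrowed. The planar construction uses the random shortcut partitions of Chang et al.\ \cite{CCLPP}, arranged in Whitney fashion as in \cite{LN,EGK}, and the separator theorem of \cite{LT}. Balls of prescribed volume are also the starting point of Le's recent balanced cuts for metric embeddings \cite{Le}. His trade-off between the number of clusters and the total detour has the same scaling as our planar bound. It controls a sum over a whole cut, whereas our local coarse space needs an estimate on each single patch. For the three-dimensional bound we cluster by the first visits of a random walk, in the spirit of \cite{Aldous,Broder}, and count eigenvalues by a trace, as in \cite{SW}. For other partitions based on effective resistance, see \cite{AALO,PSZZ}. The three-dimensional example uses the routing idea of Kolmogorov and Barzdin \cite{KB}.

Our subdomains may be very irregular, and they are found by randomized computations on the whole mesh. We do not study the cost of finding them or of communication between them, and we report no numerical experiments.

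Section~\ref{sec:disc} gives the discrete problem, and section~\ref{sec:asm} the preconditioner and the two theorems. The upper bounds are proved in section~\ref{sec:upper}, and the worst coefficients are constructed in section~\ref{sec:lower}. The constants $c$, $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the shape regularity of the mesh and on the penalty parameter.

\section{Discrete problem}\label{sec:disc}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a Lipschitz polygon or polyhedron, with a conforming, shape regular mesh $\mathcal T_h$ of $n$ simplices. We discretize $-\nabla\cdot(\alpha\nabla u)=f$ with zero Dirichlet data, where $\alpha>0$ is constant on each element. Let $V^h$ be the space of discontinuous piecewise linear functions and $Q^h\subset V^h$ the piecewise constants. On an interior face $e$ of diameter $h_e$, shared by $\tau_+$ and $\tau_-$, put
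\[
[u]=u_+\mathbf n_++u_-\mathbf n_-,\qquad
\{w\}=\frac{\alpha_-w_++\alpha_+w_-}{\alpha_++\alpha_-},\qquad
S_h=\frac{2\alpha_+\alpha_-}{h_e(\alpha_++\alpha_-)} .
\]
On a boundary face put $[u]=u\mathbf n$, $\{w\}=w$ and $S_h=\alpha/h_e$. With $\mathcal F_h$ the set of all faces, the SIPG form and its simplified version are
\begin{align*}
a(u,v)&=(\alpha\nabla u,\nabla v)_{\mathcal T_h}-(\{\alpha\nabla u\},[v])_{\mathcal F_h}-(\{\alpha\nabla v\},[u])_{\mathcal F_h}+\gamma(S_h[u],[v])_{\mathcal F_h},\\
\hat a(u,v)&=(\alpha\nabla u,\nabla v)_{\mathcal T_h}+(S_h[u],[v])_{\mathcal F_h}.
\end{align*}
We fix $\gamma$ so large that $a(u,u)\asymp\hat a(u,u)$ on $V^h$. The value needed does not depend on $\alpha$, cf.\ \cite{CYZ,ESZ}.

Let $G$ be the graph whose vertices are the elements and whose edges are the interior faces. It is connected, and for $d=2$ it is planar of degree at most three. The edge $xy$ given by the face $e$ has the conductance $c_{xy}=\int_eS_h$. Let $c_x^\partial$ be the integral of $S_h$ over the boundary faces of the element $x$. For $v\in Q^h$ we have $a(v,v)=\gamma\hat a(v,v)=\gamma E(v)$, where
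\[
E(v)=\sum_{xy}c_{xy}\,(v(x)-v(y))^2+\sum_xc_x^\partial\,v(x)^2 .
\]
For a set $P$ of elements, $|P|$ is its cardinality and $1_P$ its indicator function. We write $E_P(v)$ for the sum of those terms of $E(v)$ that involve only elements of $P$.

\section{Additive Schwarz method}\label{sec:asm}
A \emph{patch} is a set of elements that is connected in $G$, with one or two of its elements marked as \emph{ports}. The ports take over the role of the crosspoints in \cite{EMR}. The following statement, proved in section~\ref{sec:patches}, says that a planar mesh can be tiled by patches that have no bad eigenvalues.

\begin{proposition}\label{prop:patch}
Let $d=2$ and $1\le s<n$. For every $\alpha$, the mesh can be partitioned into $O(n/s)$ patches $P$ with $|P|\le s$, such that
\begin{equation}\label{eq:patch}
E(v1_P)\lesssim s\,E_P(v)\qquad\text{for all $v\in Q^h$ that vanish at the ports of $P$}.
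\end{equation}
\end{proposition}

\subsection{Local spaces}
Given any partition of the elements into subdomains $\Omega_1,\dots,\Omega_N$, let $V_k$ consist of the functions of $V^h$ that vanish outside $\Omega_k$.

In the plane we choose the subdomains as follows. Let $1\le s\le r<n$ and contract each patch of Proposition~\ref{prop:patch} to a point, which gives a planar graph. By \cite[Theorem~2]{LT}, for $t\ge1$ a planar graph on $\nu$ vertices has a set of $O(\nu/\sqrt t)$ vertices whose removal leaves components of at most $t$ vertices. With $t=r/s$, this selects $O(n/\sqrt{rs})$ patches, which we call \emph{interface patches}. The components of the rest of $G$ are called \emph{interiors}. The subdomains are the interface patches and the interiors. Each has at most $r$ elements, and no two interiors are adjacent.

\subsection{Coarse space}\label{sec:coarse}
For these planar subdomains, let $V_{ms}$ be the space of all $v\in Q^h$ with two properties. On each interface patch $P$, the function $v$ minimizes $E_P$ subject to its values at the ports. In the interiors, it minimizes $E$ subject to its values on the interface patches.

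There is one basis function for each port of an interface patch. It is supported in that patch and the adjacent interiors, and is computed by one solve on each of them. In particular,
\begin{equation}\label{eq:dim}
\dim V_{ms}\le C_0\,n/\sqrt{rs}
\end{equation}
for a constant $C_0$.

\subsection{Preconditioned system}
For any subdomains and any coarse space $V_0\subset V^h$, let $T_k$ be the $a$-orthogonal projection onto $V_k$, and let $T=T_0+T_1+\dots+T_N$. Its condition number is $\kappa(T)=\lambda_{\max}(T)/\lambda_{\min}(T)$. We use the standard identity, cf.\ \cite{TW},
\begin{equation}\label{eq:lions}
a(T^{-1}u,u)=\min\Big\{\sum_{k=0}^Na(u_k,u_k):\ u=\sum_{k=0}^Nu_k,\ u_k\in V_k\Big\}.
\end{equation}
A choice of subdomains and coarse space is \emph{admissible} for $(r,m)$ if $|\Omega_k|\le r$ for all $k$ and $\dim V_0\le m$.

\subsection{Condition number}
\begin{theorem}\label{thm:upper}
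There is a constant $C$ such that the following holds for every $\alpha$, every $1\le r<n$ and every $m\ge Cn/r$.
\begin{enumerate}
\item[(a)] If $d=2$, then for a suitable $s$ the subdomains above and $V_0=V_{ms}$ are admissible, and
\[
\kappa(T)\lesssim1+\frac{n^2}{rm^2}.
\]
\item[(b)] If $d=2$ or $d=3$, there is an admissible choice with
\[
\kappa(T)\lesssim1+\frac nm .
\]
\end{enumerate}
In both cases the subdomains can be merged into at most $2n/r+1$ admissible, possibly disconnected, subdomains without changing the order of the bound.
\end{theorem}

The last sentence justifies calling $M=mr/n$ the number of coarse functions per subdomain. The \emph{uniform mesh} of $(0,1)^d$ is obtained by dividing it into cubic cells of side $h$, and each cell into $d!$ simplices in the standard way.

\begin{theorem}\label{thm:sharp}
There are constants $c,C>0$ such that, on the uniform mesh and for $1\le r\le cn$, the quantity
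\[
\kappa^*(r,m)=\sup_\alpha\ \inf_{\text{admissible choices}}\kappa(T)
\]
is given by \eqref{eq:table} up to constant factors, with $H/h=r^{1/d}$ and $M=mr/n$. Coefficients taking two values suffice for the lower bounds.
\end{theorem}

Theorem~\ref{thm:sharp} locates the thresholds $M\asymp1$ and $M\asymp(H/h)^2$ only up to constant factors. We do not know whether the bound of Theorem~\ref{thm:upper}(b) can be reached in three dimensions with a local coarse space.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We first reduce the problem to a stable decomposition in $Q^h$. An edge of $G$ is \emph{cut} by a partition if its ends lie in different parts. For the partition into subdomains, put
\begin{equation}\label{eq:B}
B(v)=\sum_{k=1}^NE(v1_{\Omega_k})=E(v)+2\sum_{xy\text{ cut}}c_{xy}\,v(x)v(y),\qquad v\in Q^h .
\end{equation}
A face belongs to at most two elements, so functions $w_i\in V^h$ supported on disjoint sets of elements satisfy
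\begin{equation}\label{eq:two}
\hat a\Big(\sum_iw_i,\sum_iw_i\Big)\le2\sum_i\hat a(w_i,w_i).
\end{equation}

\begin{lemma}\label{lem:red}
Suppose that for every $u\in Q^h$ there is $u_0\in V_0\cap Q^h$ with $B(u-u_0)\le\sigma E(u)$. Then $\kappa(T)\lesssim1+\sigma$.
\end{lemma}
\begin{proof}
By \eqref{eq:lions} and \eqref{eq:two}, $\lambda_{\max}(T)\lesssim1$. Write $u\in V^h$ as $\bar u+u'$, where $\bar u\in Q^h$ is the elementwise mean. On the faces of an element $\tau$ we have $S_h\le2\alpha_\tau/h_e$. The trace and Poincar\'e inequalities therefore give
\[
\hat a(u'1_\tau,u'1_\tau)\lesssim\alpha_\tau\|\nabla u\|_{L^2(\tau)}^2 .
\]
By \eqref{eq:two}, both $\sum_k\hat a(u'1_{\Omega_k},u'1_{\Omega_k})$ and $E(\bar u)$ are then $\lesssim\hat a(u,u)$.

Take $u_0$ for $\bar u$ as in the hypothesis, and put $u_k=(\bar u-u_0+u')1_{\Omega_k}$. Since $E(u_0)\le2E(\bar u)+4B(\bar u-u_0)$, we get $\sum_{k=0}^Na(u_k,u_k)\lesssim(1+\sigma)a(u,u)$. Now use \eqref{eq:lions}.
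\end{proof}

Passing to a coarser partition at most doubles $B$, by \eqref{eq:two}. We may therefore merge pairs of subdomains of size at most $r/2$ until at most one such subdomain remains. As both parts of Theorem~\ref{thm:upper} will be derived from Lemma~\ref{lem:red}, this proves its last sentence.

\subsection{Construction of the patches}\label{sec:patches}
In this subsection graphs have positive edge lengths $\ell$. A \emph{cluster} is a connected set $K$ of vertices, and $\diam K$ is measured in the subgraph induced by $K$. We need the following result of Chang et al., with their accuracy parameter fixed. See Lemma~6.4 and Claims~6.26 and~6.27 in the arXiv version of \cite{CCLPP}.

\begin{lemma}[\cite{CCLPP}]\label{lem:short}
There are absolute constants $\beta,\eta\ge1$ with the following property. Every connected graph $Y$ with at least two vertices and no $K_6$ minor has a random partition into clusters such that each edge $e$ is cut with probability at most $\beta\ell_e/\diam Y$. In every outcome, all clusters have diameter at most $\frac1{16}\diam Y$, and after the clusters are contracted any two of them are joined by a path of at most $\eta$ edges.
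\end{lemma}

We turn this into a partition whose clusters are limited by their number of vertices.

\begin{lemma}\label{lem:whitney}
Let $Y$ be a connected planar graph of degree at most three with $\nu$ vertices, and let $1\le s<\nu$. There are a nonempty set $R$ of fewer than $\nu/s$ roots and a partition of $Y$ into clusters, in which each root is a cluster by itself and each other cluster has one parent edge leading out of it. With $D=\dist(\cdot,R)$ and $C_1=5\eta$, they satisfy the following.
\begin{enumerate}
\item[(i)] Each cluster $K$ has $|K|\le s$, and $\diam K\le D(x)/4$ for all $x\in K$.
\item[(ii)] Following parent edges from the cluster of $x$ leads to a root. The diameters of the clusters and the lengths of the parent edges met on the way, called the chain of $x$, add up to at most $C_1D(x)$.
\item[(iii)] $\sum_{xy\text{ cut}}\,(D(x)+D(y))/\ell_{xy}\lesssim\nu$.
\end{enumerate}
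\end{lemma}
\begin{proof}
Let $\rho(x)>0$ be the least radius for which the closed ball about $x$ has more than $s$ vertices. Go through the vertices in order of increasing $\rho$, and make $x$ a root if its ball is disjoint from the balls of the earlier roots. Then $|R|<\nu/s$ and $D(x)\le2\rho(x)$ for all $x$. For $x\notin R$, let $x^-$ be the next vertex on a shortest path to $R$.

Choose $\theta$ uniformly in $[0,1)$. For $j\in\mathbb Z$ put
\[
\Delta_j=2^{j+\theta},\qquad A_j=\{x:\ \Delta_j\le D(x)<2\Delta_j\}.
\]
For nonempty $A_j$, form a graph $Y_j$ on $A_j$ and one new vertex $o$. It has those edges of $Y$ within $A_j$ whose length is at most $2\Delta_j$. It also has an edge of length $\Delta_j$ from $o$ to each $x\in A_j$ with $x^-\notin A_j$. A planar graph with one added vertex has no $K_6$ minor. Following $x,x^-,\dots$ shows that every vertex is within $2\Delta_j$ of $o$, so $\Delta_j\le\diam Y_j\le4\Delta_j$.

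Apply Lemma~\ref{lem:short} to $Y_j$. The clusters have diameter at most $\Delta_j/4$, so $\{o\}$ is one of them, and the others partition $A_j$. A cluster containing $x\in A_j$ has diameter at most $D(x)/4<\rho(x)$, and hence at most $s$ vertices. This proves (i).

Take a breadth-first tree of the contracted graph, rooted at $o$. The parent edge of a cluster is its tree edge towards $o$, except that an edge $xo$ is replaced by $xx^-$. The latter leads to a root or to some $A_i$ with $i<j$. In both cases the parent edge has length at most $2\Delta_j$. The chain of $x\in A_j$ has at most $\eta$ clusters in each $A_i$ with $i\le j$. Its total is therefore at most $\sum_{i\le j}\frac94\eta\Delta_i\le5\eta D(x)$, which is (ii).

For (iii), consider an edge $xy$ of length $\ell$ with $D(x)\ge D(y)$. If $\ell\ge D(x)/2$, its term is at most $4$. Otherwise $D(y)\ge D(x)-\ell>D(x)/2$, and the ends lie in different sets $A_j$ with probability at most $\log_2(D(x)/D(y))\le3\ell/D(x)$. If they lie in the same $A_j$, then $xy$ is an edge of $Y_j$, and it is cut with probability at most $\beta\ell/\Delta_j\le2\beta\ell/D(x)$. So every edge contributes at most $6+4\beta$ in expectation, and some outcome satisfies (iii).
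\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:patch}]
Give the edges of $G$ the lengths $\ell_{xy}=1/c_{xy}$.

\emph{Step 1: a hierarchy of clusters.} Apply Lemma~\ref{lem:whitney} to $G$ with the parameter $s$. This gives $R$, $D$ and the \emph{top clusters}. Then apply it recursively to the graph induced by each cluster $K$ with $|K|\ge2$, with the parameter $|K|/2$. Such an application produces exactly one root. We write $D_K$ for the distance to it within $K$, so that $D_K\le\diam K$. The resulting clusters, the \emph{children} of $K$, have at most $|K|/2$ vertices and diameter at most $\frac14\diam K$.

All parent edges together form a spanning forest $F$ of $G$. Each of its trees contains exactly one vertex of $R$, which we take as its root, and each cluster of the hierarchy spans a subtree.

\emph{Step 2: the patches.} Put $w(x)=1+D(x)\sum_yc_{xy}$, where the sum is over the neighbours of $x$ in other top clusters. By (iii), the total weight is $O(n)$. As long as some vertex of $F$ has a remaining subtree of weight more than $s$, take a lowest such vertex, put it into a set $Z$, and remove its subtree. Then add $R$ to $Z$. Finally, add the lowest common ancestors of all pairs of vertices of $Z$ in the same tree, which at most doubles $Z$. Thus $|Z|\lesssim n/s$.

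Each component $P$ of $F-Z$ has $|P|\le w(P)\le s$. It is joined to $Z$ by one upward edge of $F$ and by at most one downward edge, since two downward edges would put a lowest common ancestor in $P$. We declare $P$ a patch, and the ends of these edges in $P$ its ports. There are at most $3|Z|$ such patches. Each vertex of $Z$ forms a patch by itself and is its own port, and then \eqref{eq:patch} is trivial.

Fix a component $P$ of $F-Z$, and let $\dist_P$ be the distance in the subgraph of $G$ induced by $P$. Call a cluster \emph{split} if it meets both $P$ and its complement. A split cluster contains an edge of $F$ that leaves $P$, and hence contains a port of $P$.

\emph{Step 3: distances in a patch.} We claim that for every cluster $K$,
\begin{equation}\label{eq:distP}
\dist_P(x,y)\le4C_1\diam K\qquad\text{for }x,y\in K\cap P .
\end{equation}
We use induction on $|K|$. If $K\subset P$, the claim is clear. Otherwise consider the path in $F$ from $x$ to $y$, which lies in $K\cap P$. It uses only children and parent edges from the chains of $x$ and $y$ in $K$. By (ii), their diameters and lengths add up to at most $2C_1\diam K$.

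Replace the part of the path in each child $K'$ by a shortest path in $P$ with the same ends. This has length at most $\diam K'$ if $K'\subset P$. If $K'$ is split, it has length at most $4C_1\diam K'\le C_1\diam K$, by induction. At most two children are split, because $P$ has at most two ports. This proves \eqref{eq:distP}.

\emph{Step 4: the edges leaving a patch.} Let $\delta(x)$ be the distance in $P$ from $x$ to the nearest port. We claim that
\begin{equation}\label{eq:load}
\sum_{x\in P,\ y\notin P}c_{xy}\,\delta(x)\lesssim s .
\end{equation}

Suppose first that $x$ and $y$ lie in different top clusters. Follow $F$ from $x$ towards its root. The path leaves $P$ at a port, and up to that point it runs along the chain of $x$. Applying \eqref{eq:distP} in each cluster of the chain, and then (ii), gives $\delta(x)\le4C_1^2D(x)$. These edges thus contribute at most $4C_1^2w(P)\le4C_1^2s$.

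Otherwise $x$ and $y$ lie in different children of some cluster $K$, and $K$ is split. Follow $F$ from $x$ towards $y$. In the same way we get $\delta(x)\le4C_1^2(D_K(x)+D_K(y))$. By (iii), the edges belonging to one $K$ contribute $O(|K|)$. Every split cluster contains a port, and the clusters containing a given port have sizes at most $s,s/2,s/4,\dots$. Summing proves \eqref{eq:load}.

If $v$ vanishes at the ports, the Cauchy--Schwarz inequality along a shortest path gives $v(x)^2\le\delta(x)E_P(v)$. Hence
\[
E(v1_P)=E_P(v)+\sum_{x\in P,\ y\notin P}c_{xy}\,v(x)^2\lesssim s\,E_P(v).\qedhere
\]
\end{proof}

\subsection{The stable decomposition in the plane}
\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $m\ge C_0n/r$ and $s=\max\{1,\,C_0^2n^2/(rm^2)\}$. Then $1\le s\le r$, and $\dim V_{ms}\le m$ by \eqref{eq:dim}.

Given $u\in Q^h$, let $u_0\in V_{ms}$ agree with $u$ at the ports of all interface patches. For each interface patch $P$ put $v_P=(u-u_0)1_P$. This function vanishes at the ports, and $E_P(v_P)\le E_P(u)$ because $u_0$ is $E_P$-orthogonal to all such functions. By \eqref{eq:patch},
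\[
\sum_PE(v_P)\lesssim s\sum_PE_P(u)\le s\,E(u).
\]
So $\tilde u=u-\sum_Pv_P$ satisfies $E(\tilde u)\lesssim sE(u)$, by \eqref{eq:two}.

The function $\tilde u$ equals $u_0$ on the interface patches and $u$ in the interiors. Therefore $\tilde u-u_0$ is the $E$-orthogonal projection of $\tilde u$ onto the functions supported in the interiors. As no two interiors are adjacent,
\[
B(u-u_0)=\sum_PE(v_P)+E(\tilde u-u_0)\le\sum_PE(v_P)+E(\tilde u)\lesssim s\,E(u).
\]
Lemma~\ref{lem:red} completes the proof.
\end{proof}

\subsection{The stable decomposition without planarity}
For a nonempty set $R$ of vertices, the effective resistance from $x$ to $R$ is
\[
g_R(x)=\max\Big\{v(x)^2:\ v|_R=0,\ \sum_{yz}c_{yz}(v(y)-v(z))^2\le1\Big\}.
\]
It decreases as $R$ grows. Let $g_R(x,y)$ be the inverse of the graph Laplacian with the rows and columns of $R$ deleted. Then $g_R(x,x)=g_R(x)$ for $x\notin R$, and we extend $g_R(x,y)$ by zero on $R$.

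\begin{lemma}\label{lem:walk}
Let $G$ be any connected graph with $n$ vertices and positive conductances, and let $1\le r\le n$. There are a partition into sets of at most $r$ vertices and a nonempty set $R$ with $|R|\le97n/r$, such that
\[
\sum_{xy\text{ cut}}c_{xy}\min\{g_R(x),g_R(y)\}\le12n .
\]
\end{lemma}
\begin{proof}
If $r<8$, take singletons and let $R$ contain all vertices. Otherwise fix a vertex $z$ and put $p=8/r$. We proceed in rounds. Let $U$ be the set of vertices not yet assigned to a part; initially it contains all vertices.

Select each vertex of $U$ independently with probability $p$. Let $S$ consist of the selected vertices and $z$, and write $g=g_S$. Identify $S$ to a single vertex, and run from it the random walk with transition probabilities proportional to the conductances. The walk is a sequence of independent excursions from $S$ to $S$. Put two vertices of $U\setminus S$ in the same \emph{group} if they are first visited during the same excursion. Each vertex of $U\cap S$ is a group by itself. The \emph{cost} of the round is the sum of $c_{xy}\min\{g(x),g(y)\}$ over the edges within $U$ that join different groups.

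We first bound the expected cost, given $S$. Edges with an end in $S$ cost nothing. For $y\notin S$ put $q(x,y)=g(y,y)-g(x,y)$. The walk from $x$ reaches $S$ before $y$ with probability $q(x,y)/g(y)$, so $q\ge0$. Moreover $\sum_xc_{xy}\,q(x,y)=1$, by the definition of $g$.

Let $xy$ be an edge within $U\setminus S$, and stop the walk when it first meets $\{x,y\}$. If it stands at $x$, the two vertices get different groups exactly when it goes on to reach $S$ before $y$. The other case is symmetric. Hence
\[
\Pr(x,y\text{ in different groups}\mid S)\,\min\{g(x),g(y)\}\le q(x,y)+q(y,x).
\]
Multiplying by $c_{xy}$ and summing shows that the expected cost is at most $|U|$.

Next we bound the size of the group of $x\in U\setminus S$. It is contained in the first excursion that visits $x$, whose law is that of an excursion conditioned to visit $x$. The part after the first visit to $x$ is a walk from $x$ stopped at $S$. By reversibility, so is the part before the last visit to $x$, read backwards. These two parts cover the excursion.

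Now average over $S$ as well. A walk from $x$ finds each new vertex of $U$ selected with probability $p$, so on average it visits at most $1/p$ vertices of $U$ before reaching $S$. Thus $x$ lies in a group of more than $r$ vertices with probability at most $2/(pr)=1/4$.

The number of vertices in such large groups, the number of selected vertices, and the cost have expectations at most $|U|/4$, $8|U|/r$ and $|U|$. Divide each by its bound and add. In some outcome the sum is at most $3$, so the three quantities are at most $3|U|/4$, $24|U|/r$ and $3|U|$. Fix this outcome, accept the groups with at most $r$ vertices as parts, and pass the remaining vertices to the next round.

The sizes of the successive sets $U$ add up to at most $4n$. Let $R$ be the union of the sets $S$, so that $|R|\le1+96n/r$. A cut edge is counted in the cost of the first round in which one of its ends is accepted, and $g_R\le g_S$ for that round. The sum in the lemma is therefore at most $12n$.
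\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $m\ge194n/r$, and take the subdomains and the set $R$ from Lemma~\ref{lem:walk}. For each cut edge $e$, let $x_e$ be an end with the smaller value of $g_R$. On $W=\{v\in Q^h:v|_R=0\}$ consider the quadratic form
\[
J(v)=\sum_{e\text{ cut}}c_e\,v(x_e)^2 .
\]
Let $\psi_i$ be an $E$-orthonormal basis of $W$ that diagonalizes $J$. Then $\sum_i\psi_i(x)^2$ is the maximum of $v(x)^2$ over $v\in W$ with $E(v)\le1$, which is at most $g_R(x)$. Hence $\sum_iJ(\psi_i)\le12n$, and at most $m/2$ of the numbers $J(\psi_i)$ exceed $24n/m$.

Let $W'$ be the span of the other $\psi_i$, and let $V_0$ be its $E$-orthogonal complement in $Q^h$. Then $\dim V_0\le|R|+m/2\le m$. Write $u\in Q^h$ as $u_0+v$ with $u_0\in V_0$ and $v\in W'$. Since $2v(x)v(y)\le3v(x)^2+(v(x)-v(y))^2$, formula \eqref{eq:B} gives
\[
B(v)\le2E(v)+3J(v)\le(2+72n/m)\,E(v)\le(2+72n/m)\,E(u).
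\]
Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{remark}
The last two proofs use nothing about the mesh. They give the same bound $O(1+n/m)$ for two-level block Jacobi applied to any irreducible, diagonally dominant, symmetric positive definite matrix with nonpositive off-diagonal entries.
\end{remark}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:lower}
We now work on the uniform mesh, so $n=d!\,h^{-d}$, and we assume $r\le cn$ with $c$ small. Two cells are \emph{adjacent} if they share a $(d-1)$-dimensional face. Our coefficients equal $1$ on a set of \emph{conducting} cells, none of which touches $\partial\Omega$, and equal $\varepsilon$ elsewhere. A face between two conducting elements has conductance $\asymp h^{d-2}$. All other faces have conductance $\lesssim\varepsilon h^{d-2}$.

\begin{lemma}\label{lem:low}
Let $V_0\subset V^h$ be any coarse space. If a subspace $W\subset Q^h$ has $\dim W>\dim V_0$ and $B\ge\sigma E$ on $W$, then $\kappa(T)\ge\sigma$.
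\end{lemma}
\begin{proof}
Choose $0\ne u\in W$ orthogonal to $V_0$ in the inner product $\sum_ka(u1_{\Omega_k},v1_{\Omega_k})$. Then every decomposition in \eqref{eq:lions} has
\[
\sum_{k\ge1}a(u_k,u_k)\ge\gamma B(u)\ge\sigma\,a(u,u).
\]
So $\lambda_{\min}(T)\le1/\sigma$, while $\lambda_{\max}(T)\ge1$.
\end{proof}

\subsection{The two extreme ranges}
Take as conducting cells $\gtrsim n/r$ pairwise nonadjacent cubes, each with $\lceil r^{1/d}\rceil$ cells per side. Each cube has more than $r$ elements, so it contains a cut face for every admissible partition. On the span of their indicator functions we therefore have $B\gtrsim(\varepsilon n)^{-1}E$. Lemma~\ref{lem:low} and $\varepsilon\to0$ give $\kappa^*=\infty$ for $M\le c$.

For the last line of \eqref{eq:table}, use a regular partition into boxes of side $\asymp r^{1/3}h$, or into single elements if $r<6$. Only $O(n/r^{1/3})$ elements have a cut face. Let $V_0$ be the $E$-orthogonal complement in $Q^h$ of the functions that vanish on these elements. It is admissible when $M\ge Cr^{2/3}$. For functions that vanish on these elements $B=E$, by \eqref{eq:B}, so Lemma~\ref{lem:red} applies with $\sigma=1$.

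In view of Theorem~\ref{thm:upper}, it remains to prove the lower bounds in the two middle lines.

\subsection{Networks of winding channels}
Let $\mathcal G$ be a simple graph of degree at most four. A \emph{network of length $L$} modelled on $\mathcal G$ consists of pairwise disjoint sets of cells. There is a connected \emph{junction} for each vertex of $\mathcal G$, and a \emph{link} for each edge, which is a path of at least $L$ cells. The first and last cells of a link are adjacent to the junctions of its two ends. Apart from these contacts, cells of the network are adjacent only within a junction or consecutively along a link.

We take the network as the set of conducting cells, with $\varepsilon=n^{-2}$. Given a partition, call a link \emph{broken} if it does not lie, together with its two junctions, in a single subdomain.

\begin{lemma}\label{lem:net}
Let all subdomains have at most $r$ elements, and let $N_b$ be the number of broken links.
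\begin{enumerate}
\item[(i)] Deleting the broken links from $\mathcal G$ leaves components with at most $1+r/L$ vertices.
\item[(ii)] There is a constant $c'>0$ such that $\kappa(T)\gtrsim L$ whenever $\dim V_0<c'N_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The unbroken links of one component lie in one subdomain, so there are at most $r/L$ of them. This proves (i).

For (ii), choose greedily $c'N_b$ or more broken links such that no two have equal or neighbouring ends in $\mathcal G$. For a chosen link $e$, let $\phi_e$ equal $1$ on $e$ and its two junctions. Let it decrease linearly, cell by cell, to $0$ along the other links at these junctions, and let it vanish elsewhere. The supports are disjoint, and $v=\sum_et_e\phi_e$ satisfies
\[
E(v)\lesssim h^{d-2}\big(L^{-1}+\varepsilon n\big)\sum_et_e^2\lesssim h^{d-2}L^{-1}\sum_et_e^2 .
\]
The set where $\phi_e=1$ is connected and contains a cut face between two conducting elements. Hence $B(v)\gtrsim h^{d-2}\sum_et_e^2$, and Lemma~\ref{lem:low} applies.
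\end{proof}

\subsection{Two dimensions}
Let $b\le\sqrt r$ be an odd integer. Place a $(2q-1)\times(2q-1)$ array of blocks of $b\times b$ cells inside $\Omega$, with $q^2\asymp n/b^2$. Number the blocks from zero in each direction. The blocks with two even indices are the junctions, and those with two odd indices contain no conducting cell.

A block between two horizontally neighbouring junctions contains one link. The link consists of the even-numbered columns of the block and one cell from each of the columns $1,3,\dots,b$, taken alternately from the bottom and the top row. Vertical links are obtained by transposition. This is a network of length $L=(b^2+1)/2$ modelled on the $q\times q$ grid.

For any admissible partition, the components in Lemma~\ref{lem:net}(i) have at most $t=4r/b^2$ vertices, and $t\le q^2/2$ because $r\le cn$. A set $A$ of at most half the vertices of the grid has $\gtrsim\sqrt{|A|}$ outgoing edges. Summing over the components gives
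\[
N_b\gtrsim\sum_A\sqrt{|A|}\ge\frac{q^2}{\sqrt t}\gtrsim\frac n{b\sqrt r}.
\]
So there is a constant $c_1\le1$ such that $\kappa^*\gtrsim b^2$ whenever $m\le c_1n/(b\sqrt r)$.

Now let $m\ge n/r$ and put $y=c_1n/(m\sqrt r)$, so that $y\le\sqrt r$. If $y\ge1$, take for $b$ the largest odd integer not exceeding $y$. If $y<1$, use $\kappa^*\ge1$. In both cases
\[
\kappa^*\gtrsim1+\frac{n^2}{rm^2}=1+\frac{(H/h)^2}{M^2}.
\]

\subsection{Three dimensions}
Here the grid is replaced by an expander. Let $1\le b\le r^{1/3}$ be an integer, and let $p$ be the least positive multiple of $6$ with $pb\ge3r^{1/3}$. Then $pb\le9r^{1/3}$. Take a simple $3$-regular graph on $k=p^2/3$ vertices in which every set $A$ with $|A|\le k/2$ has $\gtrsim|A|$ outgoing edges. Such graphs exist for all even $k\ge4$, cf.\ \cite{Bol}.

We first draw this graph in $\mathbb Z^3$. Label the $3k$ ends of its edges by the pairs $(i,j)$, $1\le i,j\le p$, so that the three ends at a vertex have the same $j$ and consecutive $i$. Orient the edges. Colour them greedily with colours $\chi\in\{1,\dots,2p\}$, so that edges $(i,j)\to(i',j')$ with the same $j$, or with the same $i'$, have different colours. Route such an edge along the lattice path with corners
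\begin{gather*}
(2i,2j,0),\quad(2i,2j,2\chi),\quad(2i,2j+1,2\chi),\quad(2i'+1,2j+1,2\chi),\\
(2i'+1,2j+1,2\chi+1),\quad(2i'+1,2j',2\chi+1),\quad(2i',2j',2\chi+1),\quad(2i',2j',0).
\end{gather*}
These paths are disjoint. Indeed, a point whose first two coordinates are even lies on the vertical line of a single label. Any other point determines $(j,\chi)$ if its height is even, and $(i',\chi)$ if its height is odd.

Stretch the drawing by the factor $b$. Below each endpoint $(2bi,2bj,0)$, continue the path through all lattice points of the box
\[
[2bi,2bi+b)\times[2bj,2bj+b)\times[-pb,-1],
\]
sweeping its layers alternately forwards and backwards along one serpentine. As $pb$ is even, the sweep ends at $(2bi,2bj,-pb)$. Attach the three ends belonging to a vertex to a straight segment at height $-pb-1$, which is its junction. Finally, double all coordinates, fill in the midpoints of the lattice edges used, and regard lattice points as cells. The doubling removes all unwanted adjacencies.

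We obtain a network of length $L=pb^3$ in a cube with $O(pb)$ cells per side. Place $\gtrsim n/(pb)^3$ nonadjacent copies of it in $\Omega$. For any admissible partition, the components in Lemma~\ref{lem:net}(i) have at most $1+r/L\le1+p^2/27\le k/2$ vertices. By expansion, $\gtrsim k$ links are broken in each copy, so
\[
N_b\gtrsim\frac{p^2n}{(pb)^3}=\frac nL .
\]
Since $3r^{1/3}b^2\le L\le9r^{1/3}b^2$, there is a constant $c_2>0$ such that
\[
\kappa^*\gtrsim r^{1/3}b^2\qquad\text{whenever}\qquad r^{1/3}b^2\le c_2\,n/m .
\]

Now let $1\le M\le c_2r^{2/3}$. Then $n/m=r/M\le r$, and $b=1$ satisfies the last condition. Take the largest integer $b\le r^{1/3}$ that satisfies it. Either $b=\lfloor r^{1/3}\rfloor$, or $b+1$ violates the condition. In both cases $r^{1/3}b^2\gtrsim n/m$, and so
\[
\kappa^*\gtrsim\frac nm=\frac{(H/h)^3}M .
\]
This completes the proof of Theorem~\ref{thm:sharp}.\qed

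\end{document}
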